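\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Feasibility of Euclidean Distance Matrix Optimization with Ordinal Constraints Is NP-Hard in Dimension $n-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Euclidean distance matrix optimization with ordinal constraints (EDMOC) asks for $n$ points in $\R^r$ whose distances follow a given complete ranking, with ties permitted. Every ranking has a nonzero solution when $r\ge n-2$. For smaller $r$ all points may be forced to coincide, and Lu, Zhang and Li asked when this happens. We show that the question is NP-hard already for $r=n-3$. More precisely, for every fixed $\eps\in(0,1)$ it is NP-hard to distinguish rankings that can be realized without ties in dimension at most $n-n^{1-\eps}$ from rankings that have only the zero solution in dimension $n-3$. Hence the number of dimensions that a ranking allows one to save cannot be approximated within a factor $n^{1-\eps}$ unless $\mathrm P=\mathrm{NP}$. Feasibility is also NP-hard for every efficiently computable $r=r(n)$ between a fixed positive power of $n$ and $n-3$. The topology changes at the same place. The set of nonzero solutions is always contractible for $r\ge n-2$, whereas for $r=n-3$ any finite simplicial complex is a homotopy retract of this set for a suitable ranking. As a by-product, the bound $n-2$ is sharp for all sufficiently large $n$, with or without ties.
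\end{abstract}

\section{Introduction}

A Euclidean distance matrix (EDM) lists the squared distances $D_{ij}=\|x_i-x_j\|^2$ of points $x_1,\dots,x_n$. Its embedding dimension is the dimension of their affine hull. In nonmetric multidimensional scaling \cite{Kruskal} the data are a ranking of the $m=n(n-1)/2$ distances. Imposing the ranking as a constraint gives the model
\begin{equation}\label{edmoc}
\begin{array}{ll}
\min_{D\in\mathcal S^n}&\frac12\|W\circ(D-\Delta)\|^2\\[2pt]
\text{s.t.}&D\text{ is an EDM of embedding dimension at most }r,\\[2pt]
&D_{i_1j_1}\ge D_{i_2j_2}\ge\dots\ge D_{i_mj_m},
\end{array}
\end{equation}
where $W$ holds weights and $\Delta$ holds measurements. This is the problem EDMOC of Lu, Zhang and Li \cite{LZL}. Without the bound on the dimension it is the convex model of Li and Qi \cite{LiQi}.

The zero matrix is always feasible for \eqref{edmoc}, and it may be the only feasible point. This collapse is called the crowding phenomenon. The central question of \cite{LZL} is to decide, from $r$ and the ranking, whether a nonzero feasible point exists. It is proved there that one always exists if $r\ge n-2$, and that four points on a line can be forced to collapse. The range $r<n-2$ is left largely open, beginning with $n=5$, $r=2$. We first review what is known about the bound $n-2$ and about complexity.

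For realizations without ties, the bound $n-2$ goes back to Guttman \cite{Guttman} and Lingoes \cite{Lingoes}. Bilu and Linial \cite{BL} showed that some rankings need dimension about $n/2$. Almendra-Hern\'andez and Mart\'inez-Sandoval \cite{AM} reproved the upper bound and proposed a matching lower bound, but their example was later realized in $\R^{n-3}$ \cite{MRR}. The recent paper \cite{MMRR} records $\lfloor n/2\rfloor+1$ as the best general lower bound and lists the sharpness of $n-2$ as open for $n\ge7$. Lower bounds of this kind do not apply directly to \eqref{edmoc}, where ties give additional freedom.

The hardness results known to us concern incomplete information. Realizing prescribed edge lengths in a fixed dimension is NP-hard \cite{Saxe}, and in the plane it is complete for the existential theory of the reals \cite{Schaefer}. Related results hold for positive semidefinite completion of fixed rank \cite{ELV}, for Euclidean preferences \cite{Peters}, and for sets of triplet comparisons \cite{ACL}. In \eqref{edmoc} every pair is ranked, so a reduction cannot leave any pair unconstrained. Moreover, when $r$ is close to $n$ the points have almost complete freedom. For example, dimension $n-3$ is available whenever the last two pairs of the ranking are disjoint: merge both pairs and use a regular simplex, as in \cite[Section 2.3]{LZL}. One might therefore expect a simple criterion for $r=n-3$. We show that no efficient criterion exists unless $\mathrm P=\mathrm{NP}$.

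\medskip\noindent{\bf Our Contributions.} Fix $\eps\in(0,1)$. The main result is the following.
\begin{itemize}
\item It is NP-hard to distinguish rankings realizable without ties in dimension at most $n-n^{1-\eps}$ from rankings with only the zero solution in dimension $n-3$ (Theorem \ref{thm-main}).
\end{itemize}
Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm can always improve the universal bound by one dimension, even on rankings for which an improvement by $n^{1-\eps}$ is possible. The same construction has four further consequences.
\begin{itemize}
\item Feasibility is NP-hard for every efficiently computable $r(n)$ with $n^{\gamma}\le r(n)\le n-3$, where $\gamma>0$ is fixed (Corollary \ref{cor-range}).
\item For $r=n-3$, the optimal value of \eqref{edmoc} is NP-hard to approximate within any factor below $n-1$, even with unit weights (Corollary \ref{cor-approx}).
\item The bound $n-2$ is sharp for all sufficiently large $n$ (Corollary \ref{cor-sharp}). The case $n=5$ is settled separately in Example \ref{ex-five}.
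\item For $r=n-3$, the set of nonzero solutions can have any finite complex as a homotopy retract (Theorem \ref{thm-top}). For $r\ge n-2$ it is contractible.
\end{itemize}
These are worst-case statements. The hardness results do not cover bounded $r$.

Section \ref{sec-feas} states the results and derives them from one encoding theorem. Section \ref{sec-enc} proves that theorem, and Section \ref{sec-con} concludes.

\medskip\noindent{\bf Notations.} $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $e$ is the all-ones vector, and $e_i$ is the $i$-th unit vector. The standard simplex is $\{y\ge0: e^Ty=1\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. A graph is identified with its adjacency matrix.

\section{Feasibility of EDMOC}\label{sec-feas}

\subsection{Statement of Feasibility}

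Let $n\ge3$. A \emph{ranking} $\pi=((i_1,j_1),\dots,(i_m,j_m))$ lists all pairs from the longest to the shortest. Put
\[
\Omega_\pi=\{D\in\mathcal S^n:\ \diag(D)=0,\ D_{i_1j_1}\ge\dots\ge D_{i_mj_m}\}.
\]
Let $F(\pi,r)$ be the set of EDMs in $\Omega_\pi$ of embedding dimension at most $r$.

\begin{definition}
A solution $D\in F(\pi,r)$ is \emph{nontrivial} if its off-diagonal entries are not all equal. It is \emph{strict} if they are all distinct.
\end{definition}

The two questions of \cite{LZL} read as follows.
\begin{itemize}
\item[Q1:] Does $F(\pi,r)$ contain a nonzero solution?
\item[Q2:] Does $F(\pi,r)$ contain a nontrivial solution?
\end{itemize}
They coincide for $r\le n-2$, since a regular simplex needs dimension $n-1$. We also consider the classical version.
\begin{itemize}
\item[Q3:] Does $F(\pi,r)$ contain a strict solution?
\end{itemize}

We use Schoenberg's theorem \cite{Schoenberg}. A symmetric matrix $D$ with zero diagonal is an EDM if and only if $-D$ is positive semidefinite on $e^\perp$. Its embedding dimension is then the rank of this quadratic form on $e^\perp$.

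\subsection{Preliminary Properties of Ordinal Constraints}

Let $A_k$ be the graph of the first $k$ pairs of $\pi$. Each $D\in\Omega_\pi$ is uniquely of the form
\begin{equation}\label{cone}
D=c(ee^T-I)+\sum_{k=1}^{m-1}t_kA_k,\qquad t_k=D_{i_kj_k}-D_{i_{k+1}j_{k+1}}\ge0 .
\end{equation}
The following is the spectral argument of Lingoes \cite{Lingoes}, with its topological consequence added.

\begin{proposition}\label{prop-easy}
If $r\ge n-2$, then $F(\pi,r)$ contains a strict solution and $F(\pi,r)\setminus\{0\}$ is contractible.
\end{proposition}

\begin{proof}
Let $\lambda(t)$ be the largest eigenvalue of the form $\sum t_kA_k$ on $e^\perp$. The matrix \eqref{cone} is an EDM if and only if $c\ge\lambda(t)$. It has embedding dimension at most $n-2$ if and only if $c=\lambda(t)$. Hence $F(\pi,n-2)\setminus\{0\}$ is homeomorphic to the convex set $\{t\ge0,\ t\ne0\}$, and every $t>0$ gives a strict solution. For $r\ge n-1$, the set $F(\pi,r)$ is a convex cone of nonnegative matrices, so it remains convex when $0$ is removed.
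\end{proof}

By the same argument, $F(\pi,n-3)\ne\{0\}$ exactly when $\lambda(t)$ is a multiple eigenvalue for some nonzero $t\ge0$. For linear spaces of matrices, a large dimension alone forces a multiple largest eigenvalue \cite{FL}. Here the restriction $t\ge0$ is what matters.

\begin{lemma}\label{lem-pad}
From a ranking $\pi$ of $n$ points one can compute in polynomial time a ranking $\pi'$ of $n+1$ points such that, for every $r$, the answers to Q1 agree and the answers to Q3 agree.
\end{lemma}

\begin{proof}
Let $(i,j)$ be the first pair of $\pi$. Add a point $i'$, insert $(i',l)$ directly after $(i,l)$ for each $l\ne i$, and put $(i,i')$ last. A nonzero or strict solution of $\pi'$ restricts to one of $\pi$, because $(i,j)$ is still first. A nonzero solution of $\pi$ extends by $x_{i'}=x_i$.

In a strict solution the points are distinct, and
\[
2\langle x_l-x_i,x_j-x_i\rangle=D_{il}+D_{ij}-D_{jl}>0\qquad(l\ne i).
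\]
So $x_{i'}=x_i+\eta(x_j-x_i)$ gives a strict extension for small $\eta>0$.
\end{proof}

The next example shows in small size how one extra point can force a collapse. Its first pair meets its last pair, and its last two pairs meet. This is the case left open in \cite[Section 2.3]{LZL}. That some ranking of five points has no \emph{strict} planar solution was already known; see \cite{MMRR}.

\begin{example}\label{ex-five}
We show that $F(\pi,2)=\{0\}$ for
\[
\pi=((1,5),(2,5),(1,2),(3,4),(1,3),(1,4),(2,3),(2,4),(3,5),(4,5)).
\]
Take a solution $x_1,\dots,x_5\in\R^2$. If $D_{34}=0$, all points coincide. So suppose $D_{12}\ge D_{34}>0$.

The segments $[x_1,x_2]$ and $[x_3,x_4]$ meet. Indeed, by Radon's theorem there are, up to symmetry, two other cases to consider. If $x_4\in\operatorname{conv}\{x_1,x_2,x_3\}$, strict convexity of $\|x_3-\cdot\|^2$ forces $x_4\in\{x_1,x_2\}$. If $[x_1,x_3]$ and $[x_2,x_4]$ share a point $o$, the triangle inequalities through $o$ give
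\[
\|x_1-x_2\|+\|x_3-x_4\|\le\|x_1-x_3\|+\|x_2-x_4\|.
\]
The ranking forces equality, so $o$ lies on both $[x_1,x_2]$ and $[x_3,x_4]$.

Write the common point as convex combinations $\alpha_1x_1+\alpha_2x_2=\alpha_3x_3+\alpha_4x_4$. The function
\[
\varphi(x)=\sum_{j=1,2}\alpha_j\|x-x_j\|^2-\sum_{j=3,4}\alpha_j\|x-x_j\|^2
\]
is constant. But for $i\in\{1,2\}$ with $\alpha_i>0$, the ranking gives $\varphi(x_5)-\varphi(x_i)\ge\alpha_iD_{i5}>0$, a contradiction.
\end{example}

\subsection{Main Results}

All our results come from the following theorem. It says that feasibility in dimension $n-3$ can test the sign of an arbitrary quadratic form on the nonnegative orthant.

\begin{theorem}[Encoding]\label{thm-enc}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property. Let $Q\in\mathcal S^s$ be an integer matrix, let $\kappa\ge\max\{s,2\}$ be an integer larger than all $|Q_{ij}|$, and let $n\ge\kappa^C$. In time polynomial in $n$ one can compute a ranking $\pi$ of $n$ points and an integer $L\ge\max\{3,n^{1-\eps}\}$ such that the following hold for a linear map $z:\Omega_\pi\to\R^s_+$.
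\begin{itemize}
\item[(a)] If $D\in F(\pi,n-3)$ is nonzero, then $z=z(D)$ satisfies $z^TQz<(e^Tz)^2$.
\item[(b)] For each $y$ in the standard simplex with $y^TQy\le-1$ there is $D^y\in F(\pi,n-L)$ with $z(D^y)=y$, depending continuously on $y$. A positive multiple of $D^y$ lies within distance $\sqrt n$ of $ee^T-I$.
\item[(c)] If such a $y$ exists, then $F(\pi,n-L)$ contains a strict solution.
\end{itemize}
\end{theorem}

\begin{proof} See Section \ref{sec-enc}. \end{proof}

\begin{theorem}\label{thm-main}
For every fixed $\eps\in(0,1)$ it is NP-hard to distinguish the following two cases for a ranking $\pi$ of $n$ points:
\begin{itemize}
\item[(i)] $\pi$ has a strict solution of embedding dimension at most $n-n^{1-\eps}$;
\item[(ii)] $F(\pi,n-3)=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a graph $G$ on $s$ vertices and $2\le k\le s$, it is NP-hard to decide whether its independence number $\alpha$ is at least $k$ \cite{Karp}. By the theorem of Motzkin and Straus \cite{MS}, the minimum of $y^T(I+G)y$ over the standard simplex is $1/\alpha$. Put
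\[
Q=s\big((2k-1)(I+G)-2ee^T\big),\qquad\kappa=2s^2,
\]
and apply Theorem \ref{thm-enc} with $n=\lceil\kappa^C\rceil$.

If $\alpha\ge k$, the minimum of $y^TQy$ on the simplex is at most $-s/k\le-1$, and part (c) gives (i). If $\alpha\le k-1$, the minimum is at least $s/(k-1)\ge1$. Then $z^TQz\ge(e^Tz)^2$ for all $z\ge0$, and part (a) gives (ii).
\end{proof}

\begin{corollary}\label{cor-range}
Fix $\gamma>0$. Let $r(n)$ be an integer function, computable in time polynomial in $n$, with $n^\gamma\le r(n)\le n-3$ for all large $n$. Then Q1, Q2 and Q3 are NP-hard for $r=r(n)$.
\end{corollary}

\begin{proof}
Take $Q$ as above and a polynomially large $n$ with $r(n)\ge\kappa^C$. Apply Theorem \ref{thm-enc} with $r(n)+3$ points. The resulting ranking has a strict solution in dimension $r(n)$ if $\alpha\ge k$, and only the zero solution otherwise. Enlarge it to $n$ points by Lemma \ref{lem-pad}.
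\end{proof}

Let $r_{\min}(\pi)$ be the least $r$ with $F(\pi,r)\ne\{0\}$. The \emph{saving} $n-1-r_{\min}(\pi)$ lies between $1$ and $n-2$, so it is trivial to approximate within a factor $n$.

\begin{corollary}\label{cor-approx}
\begin{itemize}
\item[(i)] For every fixed $\eps\in(0,1)$, the saving is NP-hard to approximate within a factor $n^{1-\eps}$. The same holds if $r_{\min}$ is defined with strict solutions.
\item[(ii)] For $r=n-3$, $W=ee^T$ and $\Delta=ee^T-I$, the optimal value of \eqref{edmoc} is NP-hard to approximate within any factor below $n-1$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm-main} with $\eps/2$ in place of $\eps$. For (ii), use the same reduction. The optimal value is at most $n/2$ if $\alpha\ge k$, by Theorem \ref{thm-enc}(b). Otherwise it equals $\frac12\|\Delta\|^2=n(n-1)/2$.
\end{proof}

\begin{corollary}\label{cor-sharp}
For every sufficiently large $n$ there is a ranking with $F(\pi,n-3)=\{0\}$. For such $n$, the least dimension in which every ranking has a nonzero solution is $n-2$, and the same holds for strict solutions.
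\end{corollary}

\begin{proof}
Apply Theorem \ref{thm-enc}(a) to the $1\times1$ matrix $Q=(1)$, and use Proposition \ref{prop-easy}.
\end{proof}

A space $K$ is a \emph{homotopy retract} of $X$ if there are continuous maps $K\to X\to K$ whose composition is homotopic to the identity. The homology of $K$ is then a direct summand of that of $X$.

\begin{theorem}\label{thm-top}
Let $K$ be a nonempty finite simplicial complex and $\eps\in(0,1)$. For every sufficiently large $n$ there is a ranking $\pi$ such that $K$ is a homotopy retract of $F(\pi,r)\setminus\{0\}$ whenever $n-n^{1-\eps}\le r\le n-3$.
\end{theorem}

\begin{proof}
After barycentric subdivision, $K$ is the set of points of the standard simplex whose support is independent in some graph $G$ on $s$ vertices. Apply Theorem \ref{thm-enc} to $Q=4s^2G-ee^T$. On $K$ we have $y^TQy=-1$, so $y\mapsto D^y$ maps $K$ continuously into $F(\pi,r)\setminus\{0\}$.

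Conversely, let $D\in F(\pi,r)$ be nonzero. By (a), $z(D)\ne0$, and $y=z(D)/e^Tz(D)$ satisfies $y_iy_j<1/(4s^2)$ for every edge $ij$ of $G$. So the vector with entries $\max\{y_i-1/(2s),0\}$ is nonzero and has independent support. Normalizing it defines a continuous map into $K$. The composition of the two maps sends each face of $K$ into itself, so it is linearly homotopic to the identity.
\end{proof}

\section{Encoding a Quadratic Form by Ordinal Constraints}\label{sec-enc}

\subsection{Roadmap of Proof}

We must control the multiplicity of the largest eigenvalue on the whole cone \eqref{cone}. Its generators range from a single edge to dense graphs, and their weights may have any ratios. The construction has three parts.

The \emph{gadgets} carry the quadratic form. There is one test gadget, and there are $L$ identical copies of a second gadget. The squares of their largest eigenvalues differ by $8z^TQz$. If the $L$ copies have the larger eigenvalue, its multiplicity is $L$.

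The \emph{background} contains most of the pairs. They are ranked along nested expanders, so that they act on the gadgets as an almost constant term.

The \emph{hub} plays the role of $x_5$ in Example \ref{ex-five}. It belongs to all of the longest and shortest pairs. This forces the errors caused by breaking ties to be small. When the test gadget has the larger eigenvalue, the hub also rules out every affine dependence among the other points.

Some ingredients are standard. The Motzkin--Straus form is the usual source of hardness for copositivity, a problem first shown to be hard in \cite{MK}. Lemma \ref{lem-exp} uses the powering construction of small-bias sets from \cite{AGHP}. The removal of ties is a transversality argument in the manner of Colin de Verdi\`ere \cite{CdV}.

Fix an integer $d\ge10$ with $(d-9)/(d+2)\ge1-\eps$. Let $q$ be the largest power of two with $q^{d+1}\le n$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le\kappa^{C'}b$ for a constant $C'$ depending only on $d$. We write $\tilde O(1/q)$ for a number of absolute value $\lesssim1/q$. For numbers or vectors, $x\approx y$ means $\|x-y\|_\infty\lesssim1/q$. Only finitely many such constants occur. We choose $C$ last, so that $q$ exceeds every power of $\kappa$ required below. In particular, $n\le q^{d+2}$.

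\subsection{Two Lemmas}

\begin{lemma}\label{lem-exp}
For $\nu\ge3$, the group $\F_q^\nu$ has an explicit partition into \emph{pieces} $S_1,\dots,S_{q^{\nu-2}}$ of size $q^2$ with the following property. Let $C_\rho$ be the symmetric $0/1$ matrix whose $(g,g')$ entry is $1$ exactly when $g+g'\in S_1\cup\dots\cup S_\rho$. Then
\[
C_\rho=\rho q^{2-\nu}ee^T+Z_\rho,\qquad Z_\rho e=0,\qquad
\|Z_\rho\|_\infty\le2\rho q^2,\qquad\|Z_\rho\|_2\le\nu\rho q .
\]
\end{lemma}

\begin{proof}
Take the translates of $S=\{(x,y,xy,\dots,x^{\nu-2}y):x,y\in\F_q\}$ by the vectors whose first two coordinates vanish. Each row of $C_\rho$ has sum $\rho q^2$, which gives the statements about $Z_\rho e$ and $\|Z_\rho\|_\infty$.

Let $\psi$ be a nontrivial additive character of $\F_q$. The sum over $S$ of a nontrivial character of $\F_q^\nu$ has the form
\[
\sum_x\psi(\theta x)\sum_y\psi(yf(x)),\qquad\deg f\le\nu-2,\quad(\theta,f)\ne(0,0).
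\]
It vanishes if $f=0$. Otherwise only the roots of $f$ contribute, so its absolute value is at most $\nu q$. The same bound holds on each translate. In characteristic two the characters are real and form an orthogonal eigenbasis of $C_\rho$, with the character sums as eigenvalues. This gives the last bound.
\end{proof}

\begin{lemma}\label{lem-res}
Let $Z$ have order at most $n$, with $\|Z\|_\infty\lesssim1$ and $\|Z\|_2\lesssim1/q$. If $x\approx Zx$, then $x\approx0$.
\end{lemma}

\begin{proof}
We may assume $\|Z\|_2\le q^{-1/2}$. Then $\|Z^j\|_\infty\le\sqrt n\,\|Z\|_2^j\le q^{(d+2-j)/2}$. Use this bound for $j>d+2$, and the bound $\|Z\|_\infty^j$ for $j\le d+2$. It follows that $\|(I-Z)^{-1}\|_\infty\le\sum_{j\ge0}\|Z^j\|_\infty\lesssim1$.
\end{proof}

\subsection{The Ranking}

\noindent{\bf S1. Points.} Put
\[
p=q^8,\qquad L=q^{d-9},\qquad u=\lfloor n/(2q^d)\rfloor-1 .
\]
Then $L\ge\max\{3,n^{1-\eps}\}$ and $q/4\le u\le2^dq$. Each point $i$ receives a sign $\sigma_i=\pm1$ and a label $g_i\in\F_q^d$.

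The background $V_1$ consists of $2u$ copies of $\F_q^d$, labelled in the obvious way. Half of the copies have sign $+1$ and half have sign $-1$. The remaining points form a set $V_0$ with $2q^d\le|V_0|<4q^d$. Label them so that no label is used more than four times in $V_0$.

In $V_0$ reserve a hub $h$ and disjoint gadgets $G_0,G_1,\dots,G_L$. A gadget consists of $2s+1$ \emph{blocks}, each a copy of $\F_q^8$: one center and $2s$ leaves. At least $q^d$ points of $V_0$ are left over, and we call them \emph{idle}. Points in leaves have sign $-1$, and all other points of $V_0$ have sign $+1$. The test gadget is $G_0$. Its center is denoted by $P_+$ and its first leaf by $P_-$.

\medskip\noindent{\bf S2. Gadget graphs.} Define linear maps $\ell,\tilde\ell:\R^s\to\R^{2s}$ by
\[
\ell(e_i)=3\kappa i\,e+\binom{Qe_i+e_i}{-Qe_i-e_i},\qquad
\tilde\ell(e_i)=3\kappa i\,e+\binom{Qe_i-e_i}{-Qe_i+e_i}.
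\]
Expanding the squares gives
\begin{equation}\label{diff}
\|\ell(z)\|^2-\|\tilde\ell(z)\|^2=8z^TQz .
\end{equation}
For $z\ge0$ and every coordinate $a$,
\begin{equation}\label{comp}
2\kappa\,e^Tz\ \le\ \ell_a(z),\ \tilde\ell_a(z)\ \le\ 4\kappa^2\,e^Tz .
\end{equation}

Let $H=q^4$, and set $e_0=0$. For $\tau=(i-1)H+j$ with $1\le i\le s$ and $0\le j\le H$, put
\[
z^\tau=(H-j)e_{i-1}+je_i .
\]
The coordinates of $\ell(z^\tau)$ and $\tilde\ell(z^\tau)$ are integers. They start at $0$, increase by an amount in $[\kappa,5\kappa]$ at each step, and never exceed $q^6$.

We define a graph $Y_\tau$ using Lemma \ref{lem-exp} with $\nu=8$. In $G_0$ it joins the center to leaf $a$ by the bipartite graph $C_{\ell_a(z^\tau)}$. In each of $G_1,\dots,G_L$ it uses $C_{\tilde\ell_a(z^\tau)}$ instead. Then $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_{sH}$.

\medskip\noindent{\bf S3. Order.} The \emph{index} of a pair $(i,j)$ is the number of the piece of $\F_q^d$ that contains $g_i+g_j$. The ranking $\pi$ consists of six groups, listed from longest to shortest.
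\begin{enumerate}
\item The pairs $(h,j)$ with $j\in P_+$.
\item The pairs of equal sign that meet $V_1$, by increasing index.
\item The pairs inside $V_0$ that are not in groups 1, 5 or 6.
\item The pairs of opposite sign that meet $V_1$, by decreasing index.
\item The edges of $Y_{sH}$, by decreasing value of the step $\tau$ at which they appear.
\item The pairs $(h,j)$ with $j\in P_-$.
\end{enumerate}
Group 3 begins with the following \emph{control pairs}. Choose two points $a_l,a_l'$ in the center of $G_l$ for $1\le l\le L$. List all pairs $(a_l,a_{l'})$ with $l<l'$ in lexicographic order, and then all pairs $(a'_l,a'_{l'})$ in the reverse order. All remaining choices are arbitrary. The ranking is computable in time polynomial in $n$.

\subsection{Decomposing a Feasible Matrix}

Let $k^*$ be the position of the last pair of group 3, and let $\Sigma=\Diag(\sigma)$. For $k<k^*$ put $M_k=\Sigma A_k\Sigma$. For $k\ge k^*$ let $M_k$ be the graph of the last $m-k$ pairs; all of these pairs have opposite signs. Entries of $M_k$ can be negative only on group 3.

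For $D\in\Omega_\pi$ keep $t_k$ as in \eqref{cone}, but from now on let $c=D_{i_{k^*}j_{k^*}}$. Then
\begin{equation}\label{signed}
\Sigma D\Sigma=c(\sigma\sigma^T-I)+M,\qquad M=\sum_{k=1}^{m-1}t_kM_k .
\end{equation}
Conversely, every $t\ge0$ and $c\in\R$ define a matrix $D\in\Omega_\pi$ by \eqref{signed}. It is an EDM if and only if
\begin{equation}\label{psd}
x^TMx\le c\|x\|^2\qquad\text{for all }x\perp\sigma .
\end{equation}
Its embedding dimension is then $n-1$ minus the dimension of the null space
\begin{equation}\label{null}
\mathcal V=\{x\perp\sigma:\ Mx=cx+\mu\sigma\text{ for some }\mu\in\R\}.
\end{equation}

For $k\ge k^*$ let $\tau_k$ be the largest $\tau$ with $Y_\tau\subset M_k$, and put $\tau_k=0$ for $k<k^*$. The linear map of Theorem \ref{thm-enc} is
\[
z(D)=q^2\sum_kt_kz^{\tau_k}.
\]
Call $k$ \emph{middle} if $p\le k\le m-p$, and let $T$ be the sum of $t_k$ over the middle $k$.

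\begin{lemma}\label{lem-dec}
Let $D\in\Omega_\pi$, and write $\ell=\ell(z(D))$, $\tilde\ell=\tilde\ell(z(D))$. There is a number $\delta\ge0$ and a decomposition
\[
M=e_hb^T+be_h^T+N+Y+E
\]
with the following properties.
\begin{itemize}
\item[(i)] The vector $b\ge0$ is supported on $P_+\cup P_-$, and $\|b\|_1\ge pT\ge\ell_1$. If $b=0$, then $M=0$.
\item[(ii)] The matrix $N$ is nonnegative, all its row sums equal $\delta$, and its columns indexed by $V_0$ vanish. On $V_1\times V_1$ we have $M\ge N-TI$ entrywise, and $N=\bar N+Z$. Here the entries of $\bar N$ depend only on the signs of the two points. The matrix $Z$ is symmetric, annihilates vectors that are constant on each sign class, and satisfies $\|Z\|_\infty\le2\delta$ and $\|Z\|_2\le d\delta/q$.
\item[(iii)] The matrix $Y$ is symmetric and nonnegative, and vanishes outside the diagonal blocks $G_l\times G_l$. On $G_0$ it maps the block-constant vector with center value $\xi_0$ and leaf values $\xi$ to the one with values $\ell^T\xi$ and $\xi_0\ell$. On the orthogonal complement of the block-constant vectors it agrees with a matrix $Z$ satisfying $\|Z\|_\infty\le2\|\ell\|_1$ and $\|Z\|_2\le8\|\ell\|_1/q$. On $G_1,\dots,G_L$ the same holds with $\tilde\ell$.
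\item[(iv)] $\|E\|_\infty\lesssim q^3T+\delta/q$, and $E$ is symmetric on $V_0\times V_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We decompose each $M_k$ and sum with the weights $t_k$.

The pairs of groups 1 and 6 give $b$. Every $M_k$ contains such a pair. If $k$ is middle, $M_k$ contains one of these two groups completely; otherwise it contains nothing else. Also $\tau_k>0$ only for middle $k$, and each $C_\rho$ on $\F_q^8$ has row sums at most $p$. This proves (i). Put $Y=\sum t_kY_{\tau_k}$. Then (iii) follows from Lemma \ref{lem-exp}.

For $k<k^*$ let $\rho_k$ be the largest $\rho$ such that $M_k$ contains all pairs of group 2 of index at most $\rho$. For $k\ge k^*$ define $\rho_k$ in the same way with group 4. Let $N_k$ be the $0/1$ matrix whose $(i,j)$ entry is $1$ exactly when
\begin{itemize}
\item $j\in V_1$ and $g_i+g_j\in S_1\cup\dots\cup S_{\rho_k}$, and
\item $\sigma_i\sigma_j=1$ in the case $k<k^*$, or $\sigma_i\sigma_j=-1$ in the case $k\ge k^*$.
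\end{itemize}
Its row sums equal $\delta_k=u\rho_kq^2$. On $V_1\times V_1$ it is the Kronecker product of $C_{\rho_k}$ with a symmetric $0/1$ matrix having row sums $u$, whose entries depend only on signs. There $N_k$ can exceed $M_k$ only on the diagonal, and $N_k=0$ unless $k$ is middle. So $N=\sum t_kN_k$ and $\delta=\sum t_k\delta_k$ satisfy (ii), by Lemma \ref{lem-exp}.

The remainder $E_k$ vanishes unless $k$ is middle. Its entries have absolute value at most one, and the nonzero entries in a row are of the following kinds:
\begin{itemize}
\item one diagonal entry;
\item at most $(u+4)q^2$ pairs of index $\rho_k+1$;
\item at most $4\rho_kq^2=4\delta_k/u$ pairs of index at most $\rho_k$ whose column lies in $V_0$;
\item pairs of group 3, which occur only if $\delta_k=uq^d$, and number at most $|V_0|\le4\delta_k/u$;
\item at most $10s\kappa q^2$ edges of $Y_{\tau_k+1}\setminus Y_{\tau_k}$.
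\end{itemize}
Hence $\|E_k\|_\infty\lesssim q^3+\delta_k/q$. Since $N$ vanishes on $V_0\times V_0$, the matrix $E$ is symmetric there. This proves (iv).
\end{proof}

\subsection{Forcing the Collapse}

We first show that the EDM condition makes the error $E$ small.

\begin{lemma}\label{lem-apriori}
Let $D\in\Omega_\pi$ be a nonzero EDM. Then $c>0$. After scaling to $c=1$,
\[
\delta\le2,\qquad\|E\|_\infty\lesssim1/q,\qquad\|\ell\|\le1+\tilde O(1/q).
\]
\end{lemma}

\begin{proof}
We have $c\ge0$, since $c$ is an entry of $D$. The indicator vector of $V_1$ is orthogonal to $\sigma$. Inserting it in \eqref{psd} and using Lemma \ref{lem-dec}(ii) gives $\delta\le c+T$.

Next let $x\ge0$ be a unit vector supported on $\{h\}\cup G_0$. Subtract $\sigma^Tx$, spread equally over the idle points. The resulting vector $\tilde x$ is orthogonal to $\sigma$, is supported on $V_0$, and satisfies
\[
\|\tilde x\|^2\le1+(2s+2)q^{8-d}=1+\tilde O(1/q).
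\]
On $V_0\times V_0$ the matrix $N$ vanishes and the spectral norm of $E$ is at most $\|E\|_\infty$. The other terms of $M$ vanish at idle points. So \eqref{psd} gives
\[
x^T(e_hb^T+be_h^T)x+x^TYx\le(c+\|E\|_\infty)\big(1+\tilde O(1/q)\big).
\]
Both terms on the left are nonnegative. The first equals $\|b\|$ for a suitable $x$, and the second equals $\|\ell\|$ for a suitable block-constant $x$. Therefore
\begin{equation}\label{two}
\max\{\|b\|,\|\ell\|\}\le(c+\|E\|_\infty)\big(1+\tilde O(1/q)\big).
\end{equation}

By Lemma \ref{lem-dec}(i), $\|b\|\ge\|b\|_1/\sqrt{2p}\ge q^4T/2$. Combining this with \eqref{two}, Lemma \ref{lem-dec}(iv) and $\delta\le c+T$, we obtain $q^4T\lesssim c+q^3T$. Thus $T\lesssim c/q^4$. It follows that $\delta\le2c$ and $\|E\|_\infty\lesssim c/q$.

If $c=0$, then \eqref{two} gives $b=0$, hence $M=0$ and $D=0$. So $c>0$, and \eqref{two} gives the bound on $\|\ell\|$.
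\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-enc}(a)]
Let $D\in F(\pi,n-3)$ be nonzero, scaled so that $c=1$. Suppose that $z=z(D)$ satisfies $z^TQz\ge(e^Tz)^2$. By \eqref{comp}, $\|\ell\|^2\le32\kappa^5(e^Tz)^2$. So \eqref{diff} gives $\|\tilde\ell\|^2\le(1-\frac14\kappa^{-5})\|\ell\|^2$, and Lemma \ref{lem-apriori} yields
\begin{equation}\label{gap}
1-\|\tilde\ell\|^2\gtrsim1 .
\end{equation}

The space \eqref{null} has dimension at least two. It therefore contains a vector $x$ with $x_h=0$ and $\|x\|_\infty=1$. By Lemmas \ref{lem-dec} and \ref{lem-apriori},
\begin{equation}\label{eig}
x+\mu\sigma\approx Nx+Yx+(b^Tx)e_h .
\end{equation}
We read this equation on the background, then on the gadgets, and finally at the hub.

\medskip\emph{Step 1: the background.} Let $x'$ be the restriction of $x$ to $V_1$, minus its average on each sign class. Subtracting these averages in \eqref{eig} gives $x'\approx Zx'$, with $Z$ as in Lemma \ref{lem-dec}(ii). By Lemma \ref{lem-res}, $x'\approx0$. Since $\sigma^Tx=0$, the two averages differ by at most $|V_0|/(uq^d)\lesssim1/q$. Hence there is a number $\phi$ with $x_i\approx\phi$ for all $i\in V_1$.

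It follows that $Nx\approx\delta\phi e$ in every row. The background rows of \eqref{eig} now read $\phi\pm\mu\approx\delta\phi$, and both signs occur. Thus $\mu\approx0$ and $\delta\phi\approx\phi$. Equation \eqref{eig} becomes
\begin{equation}\label{eig2}
x\approx\phi e+Yx+(b^Tx)e_h .
\end{equation}
In particular $x_i\approx\phi$ at idle points as well.

\medskip\emph{Step 2: the gadgets.} Subtract the block averages in \eqref{eig2} on any one gadget. Lemmas \ref{lem-dec}(iii) and \ref{lem-res} show that every entry of $x$ on that gadget is within $\tilde O(1/q)$ of its block average. On $G_0$ the averages satisfy
\begin{equation}\label{avg}
\xi_a\approx\phi+\ell_a\xi_0\quad(1\le a\le2s),\qquad\xi_0\approx\phi+\sum_a\ell_a\xi_a .
\end{equation}
Eliminating the leaves gives
\begin{equation}\label{center}
(1-\|\ell\|^2)\,\xi_0\approx(1+\|\ell\|_1)\,\phi .
\end{equation}
The same relations hold on $G_1,\dots,G_L$ with $\tilde\ell$. By \eqref{gap}, all entries of $x$ on these $L$ gadgets have absolute value $\lesssim|\phi|+1/q$.

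From now on $\xi_0,\xi_1,\dots$ refer to $G_0$. By \eqref{center}, $|\phi|\lesssim|\xi_0|+1/q$. Together with \eqref{avg} and Step 1, this gives
\[
1=\|x\|_\infty\lesssim|\xi_0|+1/q .
\]
So, after replacing $x$ by $-x$ if necessary, $\xi_0\gtrsim1$.

Since $\|\ell\|\le1+\tilde O(1/q)$, equation \eqref{center} gives $\phi\ge-|\tilde O(1/q)|$. There are two cases. If $\|\ell\|\le1/2$, then \eqref{center} gives $\phi\gtrsim1$. If $\|\ell\|>1/2$, then \eqref{comp} gives $\ell_1\gtrsim1$. In both cases $\xi_1\approx\phi+\ell_1\xi_0$ shows that $\xi_1\gtrsim1$. We conclude that
\[
x_j\gtrsim1\qquad\text{for every }j\in P_+\cup P_- .
\]

\medskip\emph{Step 3: the hub.} By Step 2 and Lemma \ref{lem-dec}(i), $b^Tx\gtrsim\|b\|_1\ge\ell_1\ge0$. In either of the two cases above we therefore have $\phi+b^Tx\gtrsim1$. But row $h$ of \eqref{eig2} says that $0=x_h\approx\phi+b^Tx$. This contradiction proves (a).
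\end{proof}

\subsection{Constructing Solutions}

\begin{proof}[Proof of Theorem \ref{thm-enc}(b)]
Let $y$ lie in the standard simplex, with $y^TQy\le-1$. For $1\le i\le s$ let $k_i$ be the position for which $M_{k_i}$ consists of group 6 and the graph $Y_{iH}$. Put
\[
t_{k_i}=q^{-6}y_i,\qquad t_k=0\text{ for all other }k,\qquad c=\|\tilde\ell(y)\|.
\]
Let $D^y\in\Omega_\pi$ be given by \eqref{signed}. It depends continuously on $y$, and $z(D^y)=y$. Here $N=E=0$, and $b$ equals $q^{-6}$ on $P_-$ and vanishes elsewhere. Thus $\|b\|=q^{-2}$.

By \eqref{diff}, $c^2-\|\ell\|^2\ge8$, and so $c-\|\ell\|\gtrsim1$ by \eqref{comp}. Lemma \ref{lem-dec}(iii) shows that the eigenvalues of $Y$ on $G_0$ are $\pm\|\ell\|$ together with numbers of size $\tilde O(1/q)$. Hence all eigenvalues of $M$ on $\{h\}\cup G_0$ are smaller than $c$.

On $G_l$ with $l\ge1$, the largest eigenvalue is $c$ and it is simple. Its eigenvector $f_l$ has value $c$ on the center and $\tilde\ell_a$ on leaf $a$. Thus $cI-M$ is positive semidefinite, with kernel spanned by $f_1,\dots,f_L$. The number $\sigma^Tf_l=p(\|\tilde\ell\|-\|\tilde\ell\|_1)$ does not depend on $l$. It is nonzero because $\tilde\ell$ has at least two positive coordinates. So the null space \eqref{null} is
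\begin{equation}\label{kernel}
\mathcal V=\Big\{\sum_{l=1}^Lw_lf_l:\ e^Tw=0\Big\},
\end{equation}
and $D^y$ is an EDM of embedding dimension $n-L$.

Finally, $M$ is nonnegative with largest eigenvalue $c$, so $\|M\|_2=c$. Therefore $\|D^y/c-(ee^T-I)\|=\|M\|/c\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-enc}(c)]
Let $(t^0,c^0)$ be the parameters of $D^y$. Write $\sigma^\perp=\mathcal V\oplus\mathcal V'$ orthogonally, with $\mathcal V$ as in \eqref{kernel}. For $(t,c)$ near $(t^0,c^0)$, the form $cI-\sum t_kM_k$ is positive definite on $\mathcal V'$. Let $\Phi(t,c)$ be its Schur complement, a quadratic form on $\mathcal V$. If $\Phi(t,c)=0$, then $cI-\sum t_kM_k$ is positive semidefinite on $\sigma^\perp$ with nullity $L-1$. It therefore suffices to find a nearby zero of $\Phi$ with all $t_k>0$.

The map $\Phi$ is smooth and vanishes at $(t^0,c^0)$. Its derivative there is
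\begin{equation}\label{der}
(\dot t,\dot c)\longmapsto\Big(\dot cI-\sum_k\dot t_kM_k\Big)\Big|_{\mathcal V}.
\end{equation}
We claim that \eqref{der} maps $\R_+^{m-1}\times\R$ onto the space of all quadratic forms on $\mathcal V$.

Identify $\mathcal V$ with $e^\perp\subset\R^L$ by \eqref{kernel}. Varying $\dot c$ gives all multiples of the identity. Let $B_j$ be the graph of the first $j$ pairs of $\{1,\dots,L\}$ in lexicographic order. No pair of groups 1 and 2 lies inside $G_1\cup\dots\cup G_L$. So, as $k$ runs through the first list of control pairs, $M_k$ restricts to the forms $(c^0)^2B_j$. The last position of that list and the positions of the second list give the forms
\[
(c^0)^2\big(2(ee^T-I)-B_j\big),\qquad 0\le j\le\tbinom L2 .
\]
On $e^\perp$ these equal $-(c^0)^2B_j$ modulo the identity. Hence the image contains both $B_j$ and $-B_j$ for every $j$. The $B_j$ span the symmetric matrices with zero diagonal. Every form on $e^\perp$ is represented by such a matrix, since adding $ae^T+ea^T$ does not change the form. This proves the claim.

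By the claim, the derivative is surjective, so $\Phi^{-1}(0)$ is a smooth manifold near $(t^0,c^0)$. Also by the claim, the image of $(e,0)$ under \eqref{der} can be cancelled by an element of $\R_+^{m-1}\times\R$. So the manifold has a tangent vector $(\dot t,\dot c)$ with all $\dot t_k\ge1$. Along a curve in the manifold with this tangent,
\[
t_k=t_k^0+\eta\dot t_k+o(\eta)>0
\]
for every $k$ and all small $\eta>0$. The corresponding matrix is a strict solution of embedding dimension $n-L$.
\end{proof}

\section{Conclusions}\label{sec-con}

We have shown that the guarantee $r\ge n-2$ for EDMOC marks a sharp change in both complexity and topology. From that dimension on, every ranking has a strict solution given by one eigenvalue computation, and the nonzero solutions form a contractible set. In dimension $n-3$, deciding whether a nonzero solution exists is NP-hard, even if the alternative to total collapse is a strict solution in dimension at most $n-n^{1-\eps}$. In particular, crowding has no general certificate that can be checked in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$.

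The construction requires $n$ to be large, and we have not tried to optimize the constants. We leave two questions. For $r=n-3$, is feasibility in NP, or is it complete for the existential theory of the reals? And can a nonzero solution in dimension $n-3$ be found efficiently when a solution in dimension $n/2$ is known to exist?

\end{document}
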